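# Optimal Control of the False Discovery Exceedance: Arbitrary Dependence and Sharp Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basu, Fu, Saretto and Sun proved that ranking by the local false discovery rate (lfdr) is optimal for controlling the false discovery exceedance (FDX) when the tests are independent or exchangeable Gaussian. We remove these assumptions at a vanishing relative cost, and we find the optimal cutoff. Under a non-criticality condition, automatic for Gaussian data, the lfdr ranking loses only $o(m)$ true discoveries among $m$ tests. This holds uniformly over all joint laws of the hypotheses when the noise is independent, and over all nonsingular Gaussian correlation matrices when the hypotheses are independent. It can fail if both are strongly dependent. In the two original models we give an exactly optimal procedure and a three-term expansion of its power, which exceeds that of the existing oracle cutoff by order $m$. We also determine the optimal power when discoveries count only if the false discovery proportion is within tolerance.

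## 1 Introduction

### 1.1 False Discovery Exceedance

A procedure controls the FDX at level $(\gamma,\alpha)$ if its false discovery proportion (FDP) exceeds $\gamma$ with probability at most $\alpha$ (Lehmann and Romano, 2005; Genovese and Wasserman, 2006). Basu, Fu, Saretto and Sun (2021), henceforth BFSS, asked which such procedure maximizes the expected number of true positives (ETP).

Their Propositions 2 and 3 show that it suffices to rank by the lfdr in the i.i.d. two-group model and in the equicorrelated Gaussian model. Their numerical counterexample shows that without exchangeability this ranking need not minimize the posterior probability of exceedance.

Three questions remain. How much can the ranking lose under general dependence? Where should it be cut, and what is the resulting power? Finally, as BFSS ask, what is optimal if power is counted only on realizations with $\mathrm{FDP}\le\gamma$?

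### 1.2 Our Contributions

- **General dependence.** Theorem 1 proves near-optimality of the lfdr ranking and gives the optimal power, with a finite-sample error bound. It needs no exchangeability, stationarity or mixing, and it covers the model of the BFSS counterexample. Proposition 2 shows that the hypotheses and the noise cannot both be arbitrary.
- **The optimal cutoff.** Procedure 1 has finite-sample FDX control in every model. In both BFSS models it is exactly optimal, and Theorem 2 gives its power up to $o(\sqrt m)$.
- **Power within tolerance.** Both theorems also treat the third question. Corollary 1 extends the first-order answer to estimated lfdr values.

### 1.3 Connection to Existing Work

Optimality of lfdr rules is known for the marginal false discovery rate (Sun and Cai, 2007, 2009; Xie et al., 2011) and for the false discovery rate (Heller and Rosset, 2021), including under dependence. Those criteria involve only the posterior marginals, whereas the FDX involves the joint posterior. The Lagrangian form of Procedure 1 follows Heller and Rosset.

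The closest asymptotic work is Nie and Wu (2023). In the i.i.d. model, they find the first-order optimum when the exceedance probability tends to zero. They also show that randomizing between rules, including the rule that rejects everything, can help under false discovery rate control. We borrow that idea. Our results allow fixed $\alpha$ and dependence, and include higher-order terms.

One of our tools, Lemma 1, bounds posterior correlations. Such bounds are usually proved after averaging over added side information (Montanari, 2008; Barbier, 2021), which is unavailable here. For white Gaussian noise, the mean squared posterior covariance is a derivative of the Bayes risk (see Reeves and Pfister, 2019), and Dytso et al. (2018) limit how fast that risk varies by a change of measure. We adapt these ideas and prove the versions we need. Splitting off the large eigenvalues of a correlation matrix follows Fan, Han and Gu (2012).

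### 1.4 Example and Illustrations

Take $m=5000$ observations from $0.8\,\mathcal N(0,1)+0.2\,\mathcal N(-1.5,1)$, with $\gamma=\alpha=0.05$. Table 1 of BFSS reports that their oracle finds 0.3% of the signals. Rejecting everything with probability $\alpha$, and nothing otherwise, is also valid and finds 5%.

Thus the ETP rewards spending the error budget on a few very poor rejection lists. Our theorems measure this effect. We do not recommend such lists in practice. Counting power only within tolerance removes the incentive and leads to a simple thresholding rule.

### 1.5 Organization

Section 2 defines the models and criteria, and Section 3 contains the procedure and the theorems. Section 4 treats estimation and the limits of the theory. Section 5 lists open issues. The longer proofs are in the supplementary material.

## 2 Problem Formulation

### 2.1 Model and Notation

We observe $Z\in\mathbb R^m$. The unknown states are $\theta\in\{0,1\}^m$, with $\theta_i=1$ for a non-null. Write $\bar\theta=m^{-1}\sum_i\theta_i$ and $\Gamma=\operatorname{Cov}(\theta)$. Let $F_0,F_1$ be the laws of $Z_i$ given $\theta_i=0,1$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Below, $\varepsilon\sim\mathcal N(0,\Sigma)$ is independent of everything else, and $\Sigma$ is any nonsingular correlation matrix.

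**Model A (dependent hypotheses).** The law of $\theta$ is arbitrary. Given $\theta$, the $Z_i$ are independent with densities $f_{\theta_i}$, where $F_0\ne F_1$.

**Model B (dependent noise).** $Z=\mu\theta+\varepsilon$, where $\mu\neq0$ and the law of $\theta$ is arbitrary.

**Model C (dependent noise and random effects).** $Z_i=\mu_i\theta_i+\varepsilon_i$, with $\Sigma\succeq sI$ for a fixed $s>0$. The $\theta_i$ are i.i.d. Bernoulli$(\pi)$ with $0<\pi<1/2$. Independently, the $\mu_i$ are i.i.d. from a sub-Gaussian law $G\ne\delta_0$.

The BFSS counterexample belongs to Model C, with $\pi=0.3$ and $G=\mathcal N(-1.5,0.01)$. Put

$$
u=\frac{\max\{1,\min(\|\Gamma\|,\|\Sigma\|)\}}m,\qquad
x=\begin{cases}m^{-1/12}&\text{in Model A},\\ u^{1/18}&\text{in Model B},\\ m^{-c_0}&\text{in Model C},\end{cases}
$$

where $c_0\in(0,1/12]$ depends only on $G$ and $s$. If the $\theta_i$ are independent, then $u=1/m$ for every $\Sigma$.

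Fix $\gamma,\alpha\in(0,1)$. Call $p\in(0,1)$ *detectable* if some Borel set $B$ satisfies

$$\gamma pF_1(B)>(1-\gamma)(1-p)F_0(B).\tag{1}$$

This excludes the criticality phenomenon of Chi (2007) at signal proportion $p$. Every $p$ is detectable when the likelihood ratio is essentially unbounded, as it is in Models B and C. For Theorem 1 and its lemmas, we fix a detectable $p$ and write

$$r=Cx+\min\{p,\;C\,\mathbb P(\bar\theta<p)\}.\tag{2}$$

Constants $c,C>0$ may change from line to line. They depend on $\gamma,\alpha,p$ and, according to the model, on $(f_0,f_1)$, $\mu$ or $(\pi,G,s)$. They do not otherwise depend on $m$, $\Sigma$ or the law of $\theta$.

### 2.2 FDX and Power

The lfdr is $T_i=\mathbb P(\theta_i=0\mid Z)$, conditional on all the data. For $S\subseteq[m]$, let $\mathrm{TP}(S)=\sum_{i\in S}\theta_i$ and $U(S)=\sum_{i\in S}(1-\theta_i-\gamma)$. The FDP of $S$ exceeds $\gamma$ exactly when $U(S)>0$. Define

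$$A(S)=\sum_{i\in S}(1-T_i),\qquad M(S)=\sum_{i\in S}(T_i-\gamma),\qquad q(S)=\mathbb P\{U(S)>0\mid Z\}.$$

A *rule* chooses its rejection set $S$ from $Z$ and independent randomization. Its error and its two measures of power are

$$\mathrm{FDX}=\mathbb E\,q(S),\qquad \mathrm{ETP}=\mathbb E\,A(S),\qquad \mathrm{CTP}=\mathbb E\big[\mathrm{TP}(S)\mathbf 1\{U(S)\le0\}\big].$$

CTP stands for *controlled true positives*. Let $\mathrm{ETP}^*$ be the supremum of the ETP over all rules with $\mathrm{FDX}\le\alpha$. Let $\mathrm{CTP}^*$ be the supremum of the CTP over all rules.

Let $S_k$, $0\le k\le m$, consist of the $k$ hypotheses with smallest $T_i$, with ties broken by index. Abbreviate $A(S_k),M(S_k),q(S_k)$ as $A_k,M_k,q_k$. An *lfdr rule* always rejects some $S_k$.

The *conditional rule* uses $K_\alpha=\max\{k:q_k\le\alpha\}$. Under independence it is the BFSS oracle, apart from their randomized addition of one rejection. The Sun–Cai cutoff, and the posterior expected number of signals it misses, are

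$$K=\max\{k:M_k\le0\},\qquad L=A_m-A_K.$$

For integrable $X$ with quantile function $Q_X$, put $\mathcal Q_\alpha(X)=\int_{1-\alpha}^1Q_X(w)\,dw$. This functional is 1-Lipschitz in $L^1$. For $X\ge0$, it is the maximum of $\mathbb E[\varphi X]$ over random variables $\varphi\in[0,1]$ with $\mathbb E\varphi\le\alpha$. A function of $X$ with $\mathbb E\varphi=\alpha$ attains the maximum.

## 3 Oracle Procedure for FDX Control

### 3.1 Oracle Procedure

**Procedure 1.**

1. Let $\lambda^*$ minimize $g(\lambda)=\alpha\lambda+\mathbb E\max_k(A_k-\lambda q_k)$ over $\lambda\ge0$.
2. Among the maximizers of $A_k-\lambda^*q_k$, let $k^-$ have the smallest $q_k$ and $k^+$ the largest.
3. If $\lambda^*=0$, reject $S_{k^-}$. Otherwise choose between $S_{k^-}$ and $S_{k^+}$ by an independent coin, weighted so that $\mathrm{FDX}=\alpha$.

**Proposition 1 (Validity and Optimal Cutoff).** *For every joint law of $(\theta,Z)$, Procedure 1 is well defined, has $\mathrm{FDX}\le\alpha$, and maximizes the ETP among lfdr rules with $\mathrm{FDX}\le\alpha$.*

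*Proof.* The function $g$ is continuous, convex and at least $\alpha\lambda$, so $\lambda^*$ exists. Its right derivative at $\lambda^*$ is $\alpha-\mathbb Eq_{k^-}\ge0$. If $\lambda^*>0$, its left derivative is $\alpha-\mathbb Eq_{k^+}\le0$. Hence Step 3 is possible. Every valid lfdr rule satisfies

$$\mathrm{ETP}\le\mathrm{ETP}+\lambda^*(\alpha-\mathrm{FDX})\le g(\lambda^*),$$

with equality throughout for Procedure 1. ∎

### 3.2 The Exceedance Probability and its Connection to the lfdr

Under dependence, the posterior number of false rejections is no longer Poisson binomial. Three lemmas replace that description. Let $\Xi=\operatorname{Cov}(\theta\mid Z)$ and $d=m^{-2}\sum_{i,j}|\Xi_{ij}|$.

**Lemma 1 (Small Posterior Correlations).** *In Models A–C, $\mathbb Ed\le Cx^3$.*

The proof is in Supplement A. Given $Z$, the variable $U(S)$ has mean $M(S)$ and variance at most $m^2d$. Chebyshev's inequality therefore gives, for every $S$,

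$$M(S)\le-xm\ \Rightarrow\ q(S)\le d/x^2,\qquad M(S)\ge xm\ \Rightarrow\ 1-q(S)\le d/x^2.\tag{3}$$

Next we bound the cost of this margin. Let $H=\sum_i(\gamma-T_i)_+$. For $y>0$, let $k(y)$ be the largest $k$ with $M_k\le-y$, or $0$ if there is none. Put $e(y)=1+A_m\min(1,y/H)$, with $y/0=\infty$.

**Lemma 2 (Cost of a Margin).** *For any numbers $T_i\in[0,1]$:*

1. *if $M(S)\le y$, then $A(S)\le A_K+e(y)$;*
2. *$A_{k(y)}\ge A_K-e(y)$;*
3. *if $M(S)\le-y$, then $A(S)\le A_{k(y)}+1$.*

*Proof.* For $z\ge-H$, define

$$V(z)=\max\Big\{\sum_iw_i(1-T_i):\ w\in[0,1]^m,\ \sum_iw_i(T_i-\gamma)\le z\Big\}.$$

This function is concave, with values in $[0,A_m]$. Moving weight toward smaller $T_i$ improves both the objective and the constraint. Also, $k\mapsto M_k$ is convex with minimum $-H$. Thus $A_k\le V(z)\le A_k+1$, where $k$ is the largest integer with $M_k\le z$. This proves part 3.

For $y\le H$, concavity gives

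$$V(y)-V(0)\le V(0)-V(-y)\le (y/H)V(0),$$

and parts 1 and 2 follow. For $y>H$ they are trivial, because $e(y)\ge A_m$. ∎

**Lemma 3 (The Margin is Affordable).** *In Models A–C, $\mathbb E\,e(3xm)\le mr$ and $\mathbb P(H<cm)\le Cx+C\,\mathbb P(\bar\theta<p)$.*

The proof is in Supplement B.

### 3.3 Properties of the Oracle Procedure

**Theorem 1 (Optimality under Dependence).** *In Models A–C, the following hold for every $m$, with $r$ as in (2).*

*(a) Both $\mathrm{ETP}^*$ and the ETP of Procedure 1 are within $mr$ of*
$$\mathbb EA_K+\mathcal Q_\alpha(L).$$
*In particular, an lfdr rule at level $(\gamma,\alpha)$ has ETP at least $\mathrm{ETP}^*-2mr$.*

*(b) Both the best ETP among rules with $q(S)\le\alpha$ almost surely and the ETP of the conditional rule are within $mr$ of $\mathbb EA_K$.*

*(c) Both $\mathrm{CTP}^*$ and the CTP of the rule $S^-=S_{k(xm)}$ are within $mr$ of $\mathbb EA_K$. This rule has $\mathrm{FDX}\le Cx$.*

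*Proof.* Write $e=e(xm)$ and $\eta=\mathbb Ed/x^2\le Cx$. By (3) and Lemma 2,

$$q(S^-)\le d/x^2,\qquad A(S^-)\ge A_K-e.\tag{4}$$

So $S^-$ has FDX at most $\eta$. By Lemma 3, it suffices to prove the power statements with error $\mathbb Ee+Cm\eta$. They are then trivial if $\eta\ge\alpha$, so assume $\eta<\alpha$.

(a) Every set $S$ satisfies

$$A(S)\le A_K+Lq(S)+e+md/x^2.$$

If $M(S)\le xm$, this follows from Lemma 2. Otherwise it follows from $A(S)\le A_K+L$ and (3). Taking expectations gives

$$\mathrm{ETP}^*\le\mathbb EA_K+\mathcal Q_\alpha(L)+\mathbb Ee+m\eta.$$

Conversely, let $\varphi$ attain $\mathcal Q_\alpha(L)$. Reject $S_m$ with conditional probability $(1-\eta/\alpha)\varphi$, and reject $S^-$ otherwise. By (4), this lfdr rule has FDX at most $(\alpha-\eta)+\eta=\alpha$. Since $\mathcal Q_\alpha(L)\le\alpha m$, its ETP is at least $\mathbb EA_K+\mathcal Q_\alpha(L)-\mathbb Ee-m\eta$. Procedure 1 does at least as well, by Proposition 1.

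(b) If $q(S)\le\alpha$, then $M(S)\le xm$ unless $d/x^2\ge1-\alpha$. The exception has probability at most $\eta/(1-\alpha)$, so Lemma 2 gives the upper bound. The conditional rule rejects all of $S^-$ unless $d/x^2>\alpha$. That has probability at most $\eta/\alpha$, so (4) gives the lower bound.

(c) Given $Z$, the CTP of a set $S$ is at most $A_K+e$ if $M(S)\le xm$, and at most $md/x^2$ otherwise. Conversely, the CTP of $S^-$ is at least $\mathbb EA(S^-)-m\eta$. ∎

**Remark 1.** Suppose every $p$ is detectable. Since $r\le Cx+p$, letting $x\to0$ and then $p\to0$ shows that all the errors are $o(m)$, uniformly over the dependence structure. If $x\to0$ and $\mathbb P(\bar\theta<p)\to0$ for one detectable $p$, the relative errors also vanish. Indeed, $A_K\ge(1-\gamma)H$, so Lemma 3 gives $\mathbb EA_K\ge cm$ for large $m$.

For example, with i.i.d. hypotheses in Model B,

$$\inf_\Sigma\ \frac{\mathrm{ETP}(\text{Procedure 1})}{\mathrm{ETP}^*}\ \ge\ 1-Cm^{-1/18},$$

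where $\Sigma$ ranges over all nonsingular correlation matrices and $C=C(\gamma,\alpha,\pi,\mu)$.

### 3.4 Sharp Power under Independence and Exchangeability

We now take the two models of BFSS, with all parameters fixed. In both, the $\theta_i$ are i.i.d. Bernoulli$(\pi)$.

- **(I)** $Z_i=Y_i$, where given $\theta$ the $Y_i$ are independent with densities $f_{\theta_i}$.
- **(II)** $Z_i=W+Y_i$, where given $\theta$ the $Y_i$ are independent $\mathcal N(\mu\theta_i,1-\rho)$. The factor $W\sim\mathcal N(0,\rho)$ is independent of the rest, $0<\rho<1$ and $\mu\ne0$.

Let $f$ be the density of $Y_1$, let $t(y)=\mathbb P(\theta_1=0\mid Y_1=y)$, and put $t_i=t(Y_i)$. Assume that some $\tau\in(\gamma,1)$ solves

$$\mathbb E[(t_1-\gamma)\mathbf 1\{t_1\le\tau\}]=0,$$

and that $t_1$ has a continuous positive density near $\tau$. For Gaussian shifts, this assumption is just $\gamma<1-\pi$. Define

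$$\beta=\mathbb E[(1-t_1)\mathbf 1\{t_1\le\tau\}],\qquad\sigma_0^2=\mathbb E[t_1(1-t_1)\mathbf 1\{t_1\le\tau\}],$$

$$\kappa=\frac{1-\tau}{\tau-\gamma},\qquad\psi(w)=\min\{1-w,\ \kappa(w-\gamma)\}.$$

Then $0<\beta<\pi$, $\sigma_0>0$ and $\mathbb E\psi(t_1)=\pi-\beta$.

In setting (I), put $\sigma^2=\sigma_0^2$ and $\omega^2=\operatorname{Var}\psi(t_1)$. In setting (II), let $h=-f'/f$ and $\mathcal I=\mathbb Eh(Y_1)^2$, and put

$$\sigma^2=\sigma_0^2+\frac{\mu^2\sigma_0^4}{(1-\rho)^2\mathcal I},\qquad\omega^2=\operatorname{Var}\psi(t_1)-\frac{\{\mathbb E[\psi(t_1)h(Y_1)]\}^2}{\mathcal I}.$$

Let $\phi,\Phi$ be the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 2 (Sharp Optimal Power).** *In settings (I) and (II):*

*(a) Procedure 1 attains $\mathrm{ETP}^*$ for every $m$, and*
$$\mathrm{ETP}^*=m\{\beta+\alpha(\pi-\beta)\}-(1-\alpha)\kappa\sigma\sqrt{m\log m}+\phi(z_\alpha)\,\omega\sqrt m+o(\sqrt m).$$

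*(b) The conditional rule, with or without the BFSS randomization, has*
$$\mathrm{ETP}=m\beta-z_\alpha\kappa\sigma\sqrt m+o(\sqrt m),\qquad\mathrm{CTP}=(1-\alpha)m\beta+o(m).$$

*(c) We have*
$$\mathrm{CTP}^*=m\beta-\kappa\sigma\sqrt{m\log m}+o(\sqrt m),$$
*and lfdr rules with $\mathrm{FDX}=o(m^{-1/2})$ attain this expansion.*

The proof is in Supplement C. The conditional rule thus loses order $m$ under either criterion. Note also that the extra term in $\sigma^2$ does not vanish as $\rho\downarrow0$. It is the price of learning the common factor.

## 4 Implementation and Related Issues

### 4.1 Estimation of the lfdr

The rule in Theorem 1(c) needs only running sums of lfdr values, and it tolerates estimation error. Lemmas 1 and 3 remain true if $x$ is increased, so here $x$ may be any number at least as large as in Section 2.1.

**Corollary 1 (Data-Driven Rule).** *In Models A–C, let the estimates $\hat T_i(Z)\in[0,1]$ satisfy $m^{-1}\sum_i\mathbb E|\hat T_i-T_i|\le x^2$. Let $\hat S$ be the set $S_{k(2xm)}$ computed from the $\hat T_i$. Then $\hat S$ has $\mathrm{FDX}\le Cx$ and $\mathrm{CTP}\ge\mathrm{CTP}^*-2mr$.*

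*Proof.* With probability at least $1-x$, we have $\sum_i|\hat T_i-T_i|\le xm$. On this event, $\hat S$ is empty or $M(\hat S)\le-xm$. So (3) bounds the FDX.

On the same event, the oracle set $S_{k(3xm)}$ is empty or has estimated $M$ at most $-2xm$. Apply part 3 of Lemma 2 to the $\hat T_i$ and part 2 to the $T_i$. This gives

$$A(\hat S)\ge A_K-e(3xm)-1-2xm.$$

Conclude with Lemma 3, Theorem 1(c) and $\mathrm{CTP}\ge\mathrm{ETP}-m\,\mathrm{FDX}$. ∎

### 4.2 A Counterexample under Joint Dependence

In Model B, Theorem 1 gives an $o(m)$ loss whenever $\min(\|\Gamma\|,\|\Sigma\|)=o(m)$. This condition cannot be dropped.

**Proposition 2 (Failure of the Ranking).** *Let $(\gamma,\alpha)=(1/2,1/20)$. There is a $\mu>0$ such that, for every $m$ divisible by 4, some instance of Model B has $\bar\theta\ge1/4$ and $\mathrm{ETP}^*\ge m/4$, while every valid lfdr rule has $\mathrm{ETP}\le m/8$.*

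*Proof.* Use blocks $B_1,B_2,B_3$ of sizes $m/2,m/4,m/4$, with $\theta$ constant on each. Block $B_1$ is null with probability 0.4. Independently, exactly one of $B_2,B_3$ is null, each with probability 1/2. The noise has correlation 1/2 within blocks and 0 between them. Rejecting $B_2\cup B_3$ gives $\mathrm{FDX}=0$ and $\mathrm{ETP}=m/4$.

The block means are sufficient, and their noise variances lie in $[1/2,1]$. So as $\mu\to0$, the posterior tends to the prior in probability, uniformly in $m$. Fix $\mu$ so that, with probability at least 0.98, we have $T_i\in(0.35,0.45)$ on $B_1$ and $T_i>0.45$ elsewhere.

On this event, every nonempty $S_k$ has FDP at least 2/3 when $B_1$ is null, so $q_k\ge0.35$. A valid lfdr rule therefore rejects something with probability at most $0.02+0.05/0.35<1/6$. There are never more than $3m/4$ signals, so its ETP is at most $m/8$. ∎

## 5 Discussion

The lfdr ranking is optimal to first order far beyond exchangeability, whereas the choice of cutoff matters at first order even under independence.

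We do not claim that the exponents in Theorem 1 are sharp. Theorem 2 shows that the error in the formula of Theorem 1(a) cannot be of smaller order than $\sqrt{m\log m}$. Our guarantees average over the law of $\theta$, as do those of BFSS. Computing or estimating the joint lfdr for a given dependence structure is a separate problem, which we have not addressed.

# Supplementary Material

## A Proof of Lemma 1

Let $\hat\theta=\mathbb E[\theta\mid Z]$, in a version defined everywhere with values in $[0,1]^m$. Let $\hat\theta^{-j}=\mathbb E[\theta\mid Z_{-j}]$, where $Z_{-j}$ omits coordinate $j$. Put

$$F=\|\theta-\hat\theta\|^2\in[0,m],\qquad\Delta_{ij}=\hat\theta_i-\hat\theta_i^{-j}.$$

**A leave-one-out bound.** Suppose the $Z_j$ are independent, with densities $p_j(\cdot\mid X)$, given a latent variable $X$ that includes $\theta$. For a fixed density $g$, put $\chi_j=\int g^2/p_j(\cdot\mid X)\in[1,\infty]$. We claim that for every $R>0$,

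$$\Big(\frac1{m^2}\sum_{i,j}\mathbb E|\Delta_{ij}|\Big)^2\le\sqrt{R/m}+\max_j\mathbb P(\chi_j>R).\tag{5}$$

Let $\zeta_j=\{g(Z_j)/p_j(Z_j\mid X)-1\}\mathbf 1\{\chi_j\le R\}$. Given $X$, these variables are independent and centered, with variances at most $R$.

Let $F^{(j)}$ be the value of $F$ after $Z_j$ is replaced by an independent draw from $g$. The resulting estimator uses only $Z_{-j}$ and independent noise, so

$$\mathbb EF^{(j)}\ge\mathbb E\|\theta-\hat\theta^{-j}\|^2=\mathbb EF+\sum_i\mathbb E\Delta_{ij}^2.$$

A change of measure in coordinate $j$ gives

$$\mathbb E[F\zeta_j]=\mathbb E\big[(F^{(j)}-F)\mathbf 1\{\chi_j\le R\}\big]\ge\sum_i\mathbb E\Delta_{ij}^2-m\,\mathbb P(\chi_j>R).$$

Sum over $j$ and use $\mathbb E[F\sum_j\zeta_j]\le m\sqrt{mR}$. Cauchy–Schwarz then gives (5).

**Model A.** Let $\nu=\int\min(f_0,f_1)$. If $\nu=0$, then $Z$ determines $\theta$ and $d=0$. Otherwise take $X=\theta$, $g=\min(f_0,f_1)/\nu$ and $R=1/\nu$. Then $\chi_j\le R$, so the right side of (5) is at most $Cm^{-1/2}$.

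Write $w=\hat\theta_j^{-j}$ and $w'=\hat\theta_j$. By conditional independence, $\mathbb E[\theta_i\mid\theta_j,Z]=a_0+a_1\theta_j$, where $a_0,a_1$ depend only on $Z_{-j}$. Hence $\Xi_{ij}=a_1w'(1-w')$ and $\Delta_{ij}=a_1(w'-w)$. Jensen's inequality and Bayes' formula give

$$\mathbb E[w'(1-w')\mid Z_{-j}]\le w(1-w),\qquad\mathbb E\big[|w'-w|\,\big|\,Z_{-j}\big]=w(1-w)\int|f_1-f_0|.$$

So $\mathbb E|\Xi_{ij}|\le C\,\mathbb E|\Delta_{ij}|$, and $\mathbb Ed\le Cm^{-1/4}=Cx^3$.

**Model C.** Put $b_i=\mu_i\theta_i$. Split $\varepsilon$ into independent parts $\varepsilon'\sim\mathcal N(0,\Sigma-sI)$ and $\varepsilon''\sim\mathcal N(0,sI)$. Take $X=(\theta,b,\varepsilon')$, $R=\sqrt m$, and $g$ the $\mathcal N(0,s)$ density. Then $\chi_j=\exp\{(b_j+\varepsilon_j')^2/s\}$. Sub-Gaussian tails bound the right side of (5) by $Cm^{-6c_0}$ for some $c_0\in(0,1/12]$. This defines $c_0$.

Fix $i\ne j$, put $Y=\theta_i-\hat\theta_i^{-j}$, and condition on $Z_{-j}$. Define the signed measure $\nu(B)=\mathbb E[Y\mathbf 1\{\varepsilon_j\in B\}\mid Z_{-j}]$. The pair $(\theta_j,\mu_j)$ is independent of $(\theta_i,\varepsilon_j,Z_{-j})$. Therefore

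$$\mathbb E[Y\mathbf 1\{Z_j\in\cdot\}\mid Z_{-j}]=(1-\pi)\nu+\pi\,\nu*G,$$

$$\mathbb E[Y(1-\theta_j)\mathbf 1\{Z_j\in\cdot\}\mid Z_{-j}]=(1-\pi)\nu.$$

With respect to the conditional law of $Z_j$, these measures have densities $\Delta_{ij}$ and $\mathbb E[Y(1-\theta_j)\mid Z]$. The first has total variation at least $(1-2\pi)\|\nu\|_{\rm TV}$. Since $\Xi_{ij}=T_j\Delta_{ij}-\mathbb E[Y(1-\theta_j)\mid Z]$, we obtain

$$\mathbb E|\Xi_{ij}|\le\Big(1+\frac{1-\pi}{1-2\pi}\Big)\mathbb E|\Delta_{ij}|.$$

The diagonal contributes at most $1/m$ to $d$. So (5) gives $\mathbb Ed\le Cx^3$.

**Model B.** Let $P$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $mu^{2/3}$, and let $P'=I-P$. If $\|\Sigma\|\le mu$, then $P=0$. Otherwise $\|\Gamma\|\le mu$, and $\operatorname{rank}P\le u^{-2/3}$ because $\operatorname{tr}\Sigma=m$. In both cases,

$$\operatorname{tr}(P\Gamma)\le mu^{1/3},\qquad\|P'\Sigma\|\le mu^{2/3}.\tag{6}$$

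Since $\|\Xi\|\le m$ and $\mathbb E\Xi\preceq\Gamma$, the Frobenius norm satisfies

$$\mathbb E\|P\Xi\|_{\rm F}^2\le m\operatorname{tr}(P\Gamma)\le m^2u^{1/3}.$$

For the other part, view $F$ as a function of $\varepsilon$ with $\theta$ fixed. By Bayes' formula, $\hat\theta(z)$ has the bounded Jacobian $\mu\Xi\Sigma^{-1}$. Thus $\nabla F=-2\mu\Sigma^{-1}\Xi(\theta-\hat\theta)$. Gaussian integration by parts yields

$$
\begin{aligned}
\mathbb E\big[F\{\varepsilon^\top P'\varepsilon-\operatorname{tr}(P'\Sigma)\}\big]
&=\mathbb E[(\nabla F)^\top\Sigma P'\varepsilon]\\
&=-2\mu\,\mathbb E[(\theta-\hat\theta)^\top\Xi P'\varepsilon]
=2\mu^2\,\mathbb E\|P'\Xi\|_{\rm F}^2.
\end{aligned}
$$

For the last step, write $\varepsilon=(Z-\mu\hat\theta)-\mu(\theta-\hat\theta)$ and condition on $Z$.

The quadratic form has variance $2\operatorname{tr}\{(P'\Sigma)^2\}\le2m^2u^{2/3}$. So the left side is at most $\sqrt2\,m^2u^{1/3}$. Together these bounds give $\mathbb E\|\Xi\|_{\rm F}^2\le Cm^2u^{1/3}$. As $d\le\|\Xi\|_{\rm F}/m$, we get $\mathbb Ed\le Cu^{1/6}=Cx^3$. ∎

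## B Proof of Lemma 3

Approximate the indicator of $B$ in (1), in $L^1(F_0+F_1)$, by a Lipschitz function $g:\mathbb R\to[0,1]$. Put $a_1=\gamma\int g\,dF_1$ and $a_0=(1-\gamma)\int g\,dF_0$. We can choose $g$ and $p'\in(0,p)$ so that

$$2c_1:=a_1p'-a_0(1-p')>0.$$

We will construct $\tilde Z$ from $Z$ and independent noise so that

$$J=\sum_ig(\tilde Z_i)(\theta_i-1+\gamma),\qquad J_0=\sum_i\{a_1\theta_i-a_0(1-\theta_i)\}$$

satisfy

$$\mathbb E(J-J_0)^2\le Cm^2x.\tag{7}$$

In Model A, take $\tilde Z=Z$. Given $\theta$, the variable $J$ has mean $J_0$ and variance at most $m$.

In Models B and C, write $Z=b+\varepsilon$ and take $P$ as in (6). Let $\xi$ be independent centered Gaussian noise with diagonal covariance entries $1-(P'\Sigma)_{ii}\in[0,1]$. Set

$$\tilde Z=P'Z+P\,\mathbb Eb+\xi=b+\tilde\varepsilon-P(b-\mathbb Eb),\qquad\tilde\varepsilon=P'\varepsilon+\xi.$$

The coordinates of $\tilde\varepsilon$ are standard normal, and $\|\operatorname{Cov}\tilde\varepsilon\|\le mu^{2/3}+1$. Let $J'$ be $J$ with $b+\tilde\varepsilon$ in place of $\tilde Z$. Three bounds give (7):

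- $\operatorname{Cov}(b)$ is a constant multiple of $\Gamma$, so (6) gives $\mathbb E(J-J')^2\le Cm\,\mathbb E\|P(b-\mathbb Eb)\|^2\le Cm^2u^{1/3}$.
- The Gaussian Poincaré inequality bounds $\operatorname{Var}(J'\mid\theta,b)$ by $\|\operatorname{Cov}\tilde\varepsilon\|$ times the squared Lipschitz constant of $J'$ in $\tilde\varepsilon$. This is at most $Cm(mu^{2/3}+1)$.
- Given $\theta$, the variable $\mathbb E[J'\mid\theta,b]$ is a sum of $m$ independent terms in $[-1,1]$, with total mean $J_0$.

Now

$$\mathbb E[J\mid Z]=\sum_i\mathbb E[g(\tilde Z_i)\mid Z]\,(\gamma-T_i)\le H.$$

If $A_m\ge p'm$, then $\mathbb E[J_0\mid Z]\ge2c_1m$. So (7), with Jensen's and Markov's inequalities, gives

$$\mathbb P(H<c_1m,\ A_m\ge p'm)\le Cx.$$

If $A_m<p'm$, then $\mathbb P(\bar\theta\ge p\mid Z)\le p'/p$. Hence $\mathbb P(A_m<p'm)\le\mathbb P(\bar\theta<p)/(1-p'/p)$. This proves the bound on $H$. Finally,

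$$\mathbb E\,e(3xm)/m\le1/m+3x/c_1+Cx+p'\,\mathbb P(A_m<p'm)\le r.\qquad∎$$

## C Proof of Theorem 2

Put $\ell=\sqrt{\log m}$ and $D_k=\{U(S_k)-M_k\}/(\sigma\sqrt m)$. In this section, constants may depend on all the fixed parameters. The $O$ and $o$ terms have non-random bounds, uniform in $i$, $k$ and $y$.

**Lemma 4 (Behavior near the Cutoff).** *There are events $\Omega_m$ with $\mathbb P(\Omega_m^c)=O(1/m)$, and random windows $[n_-,n_+]$, such that the following hold on $\Omega_m$ for large $m$.*

*(i) $M_k$ increases for $k\ge n_-$, with $M_{n_-}\le-cm^{2/3}$ and $M_{n_+}\ge cm^{2/3}$. In the window,*
$$A_k=A_K+\kappa M_k+O(m^{1/3}).$$

*(ii) We have*
$$A_K=m\beta+\sqrt m\,X_m+o(\sqrt m),\qquad L=m(\pi-\beta)+\sqrt m\,X_m'+o(\sqrt m).$$
*Each of $X_m,X_m'$ is $m^{-1/2}$ times a sum of $m$ i.i.d. centered variables with a fixed square-integrable law. Both are $O(\ell)$ on $\Omega_m$, and $\operatorname{Var}X_m'=\omega^2$.*

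*(iii) For some $C_1$ and all $k$, $\mathbb P(|D_k|\ge C_1\ell\mid Z)=O(1/m)$. In the window,*

$$\mathbb P(D_k>y\mid Z)=(1+o(1))\,\bar\Phi(y+o(1))+O(m^{-1/2})\qquad(|y|\le2\ell),\tag{8}$$

$$\mathbb P(D_k>y\mid Z)\le e^{-y^2/2+o(\ell)}+O(1/m)\qquad(0\le y\le2\ell).\tag{9}$$

*Proof.* We use a fixed finite number of i.i.d. sums of functions of the $Y_i$, all with uniformly sub-Gaussian summands. Let $\Omega_m$ be the event that each is within $C\sqrt m\,\ell$ of its mean and, in setting (II), that $|W|\le2\ell$. Hoeffding's inequality gives $\mathbb P(\Omega_m^c)=O(1/m)$.

We write the proof for setting (II). For setting (I), skip Step 1, use $T_i=t_i$, and delete all terms containing $v$ or $\hat v$.

*Step 1: the posterior of the factor.* Direct calculation gives

$$t'=-\frac{\mu\,t(1-t)}{1-\rho},\qquad h(y)=\frac{y-\mu\{1-t(y)\}}{1-\rho}.$$

So $t',t'',h',h''$ are bounded, $\mathbb Eh(Y_1)=0$ and $\mathbb Eh'(Y_1)=\mathcal I$.

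Hold the realized $W$ fixed, and write a draw from the posterior of the factor given $Z$ as $W+v$. The density of $v$ is proportional to $\phi\{(W+v)/\sqrt\rho\}\,e^{\Lambda(v)}$, where

$$\Lambda(v)=\sum_i\log\frac{f(Y_i-v)}{f(Y_i)}=m\mathcal I\Big(\hat vv-\frac{v^2}2\Big)+O\big(v^2\sqrt m\,\ell+m|v|^3\big).$$

Here $\hat v=\sum_ih(Y_i)/(m\mathcal I)=O(\ell/\sqrt m)$. The remainder is $o(1)$ for $|v|\le m^{-2/5}$. Outside this range there are three cases.

- For a small constant $v_0$ and $m^{-2/5}\le|v|\le v_0$, the expansion gives $\Lambda(v)\le-m\mathcal Iv^2/4$.
- Since $\Lambda'(v)=-mv/(1-\rho)+O(m)$, we have $\Lambda(v)\le-m$ for $|v|\ge v_1$, a large constant.
- On $v_0\le|v|\le v_1$, the function $\Lambda/m$ is uniformly Lipschitz. Its mean is minus a Kullback–Leibler divergence, which is continuous and positive there. Concentration on a fixed finite grid gives $\Lambda\le-cm$.

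The prior density at $W$ is at least $m^{-C}$, and it changes by a factor $1+o(1)$ over $|v|\le m^{-2/5}$. Therefore the posterior puts mass $O(e^{-cm^{1/5}})$ outside this range. Inside it, the posterior density is $1+o(1)$ times that of $\mathcal N(\hat v,1/(m\mathcal I))$. Averaging $t(Y_i-v)$ over $v$ gives

$$T_i=t_i-t'(Y_i)\hat v+o(m^{-1/2}).\tag{10}$$

Because $t$ is strictly monotone, the $T_i$ and the $t_i$ have the same order.

*Step 2: parts (i) and (ii).* Let $n_\pm=\#\{i:t_i\le\tau\pm m^{-1/3}\}$. The density assumption gives $n_+-n_-=O(m^{2/3})$. The sums $\sum_i(t_i-\gamma)\mathbf 1\{t_i\le\tau\pm m^{-1/3}\}$ have means of exact order $\pm m^{2/3}$. By concentration and (10), $M_{n_\pm}$ are within $O(\sqrt m\,\ell)$ of these means.

All ranks above $n_-$ have $T_i>\gamma$. So $M_k$ increases there, $K$ is in the window, and $-1<M_K\le0$.

The ranks in $(n_-,n_+]$ have $T_i=\tau+O(m^{-1/3})$. Also, $1-w-\kappa(w-\gamma)=(1+\kappa)(\tau-w)$ for all $w$. Hence, throughout the window,

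$$A_k-\kappa M_k=(1+\kappa)\sum_{i:\,t_i\le\tau}(\tau-T_i)+O(m^{1/3}).$$

This proves (i).

Take $k=K$ and substitute (10), both here and in $A_m=\sum_i(1-T_i)$. Each of $A_K$ and $L$ then has the form

$$\sum_ig(t_i)-m\hat v\,\mathbb E[(g\circ t)'(Y_1)]+o(\sqrt m),$$

with $g(w)=1-w-\psi(w)=(1+\kappa)(\tau-w)_+$ for $A_K$, and $g=\psi$ for $L$. Integration by parts gives $\mathbb E[(g\circ t)'(Y_1)]=\mathbb E[g(t_1)h(Y_1)]$. So the correction subtracts from each $g(t_i)$ its projection on $h(Y_i)$. This proves (ii).

*Step 3: part (iii).* Given $Z$ and $v$, the variables $1-\theta_i$ are independent Bernoulli with means $t(Y_i-v)$. For $|v|\le m^{-2/5}$, equation (10) shows that $U(S_k)$ has conditional mean

$$M_k-(v-\hat v)\sum_{i\in S_k}t'(Y_i)+o(\sqrt m).$$

By Step 1, $|v-\hat v|\le C\ell/\sqrt m$ with posterior probability $1-O(1/m)$. Hoeffding's inequality now gives the first claim.

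For $k$ in the window, $\sum_{i\in S_k}t_i(1-t_i)=m\sigma_0^2+O(m^{2/3})$. Hence, for $|v|\le m^{-2/5}$,

$$\sigma D_k=\frac{\mu\sigma_0^2}{1-\rho}\sqrt m\,(v-\hat v)+D'+o(1).$$

Given $Z$ and $v$, the variable $D'$ is a sum of independent centered terms bounded by $m^{-1/2}$, with total variance $\sigma_0^2+O(m^{-1/3})$.

By the Berry–Esseen theorem, its distribution function is within $O(m^{-1/2})$ of the normal one with that variance. At arguments of size $O(\ell)$, replacing the variance by $\sigma_0^2$ shifts the argument by $o(1)$. Integrate over $|v-\hat v|\le C\ell/\sqrt m$ using Step 1. The two normal variances add to $\sigma^2$, which gives (8).

Boundedness of the terms also gives $\mathbb E[e^{\lambda D'}\mid Z,v]\le e^{\lambda^2\sigma_0^2/2+o(1)}$ for $\lambda=O(\ell)$. Integrating over $v$ gives

$$\mathbb E\big[e^{yD_k}\mathbf 1\{|v|\le m^{-2/5}\}\mid Z\big]\le e^{y^2/2+o(\ell)},$$

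and Markov's inequality yields (9). ∎

**Reduction to lfdr rules.** Given $Z$ and the factor, the $\theta_i$ are independent, and their means are in the same order for every value of the factor. So given $Z$, the count $\mathrm{TP}(S_k)$ stochastically dominates $\mathrm{TP}(S)$ whenever $|S|=k$. This is the BFSS ranking argument.

For fixed $k$, both $\mathrm{TP}$ and $\mathbf 1\{U\le0\}=\mathbf 1\{\mathrm{TP}\ge(1-\gamma)k\}$ are nondecreasing in $\mathrm{TP}$. Replacing $S$ by $S_{|S|}$ therefore improves the FDX, the ETP and the CTP. With Proposition 1, this proves the exact optimality in (a).

Lemma 4(ii), the central limit theorem and uniform integrability give

$$\mathbb EA_K=m\beta+o(\sqrt m),\qquad\mathcal Q_\alpha(L)=\alpha m(\pi-\beta)+\phi(z_\alpha)\,\omega\sqrt m+o(\sqrt m).\tag{11}$$

The event $\Omega_m^c$ contributes $O(1)$ to each power below. Fix $\delta>0$ and put $y_\pm=\sigma\sqrt m\,(\ell\pm\delta)$.

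**Upper bounds in (a) and (c).** Let $B_k=\mathbb E[\mathrm{TP}(S_k)\mathbf 1\{U(S_k)\le0\}\mid Z]$. We claim that on $\Omega_m$, for all $k$,

$$
\begin{aligned}
A_k&\le A_K-\kappa y_-+(L+\kappa y_-)q_k+O(m^{1/3}),\\
B_k&\le A_K-\kappa y_-+O(m^{1/3}).
\end{aligned}\tag{12}
$$

There are three cases.

1. Suppose $k<n_-$ or $M_k\le-y_-$. Lemma 4(i) and the monotonicity of $A_k$ give $B_k\le A_k\le A_K-\kappa y_-+O(m^{1/3})$.

2. Suppose $M_k\ge C_1\sigma\sqrt m\,\ell$. Then $q_k=1-O(1/m)$. So $B_k=O(1)$, and the first bound follows from $A_k\le A_K+L$.

3. Otherwise, $k$ is in the window and $A_k=A_K+O(\sqrt m\,\ell)$. By (8), for large $m$,
$$q_k\ge\mathbb P(D_k>\ell-\delta\mid Z)\ge m^{-1/2}e^{\delta\ell/2}.$$
Thus $mq_k/(\sqrt m\,\ell)\to\infty$. Since $L\ge cm$, the first bound follows. Next, $\mathrm{TP}(S_k)=A_k-\sigma\sqrt m\,D_k$ is at least $m\beta/2$ with conditional probability $1-O(1/m)$. So $B_k\le A_k-m\beta q_k/2+O(1)$, which gives the second bound.

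Taking expectations in (12) yields

$$\mathrm{ETP}^*\le\mathbb EA_K+\mathcal Q_\alpha(L)-(1-\alpha)\kappa y_-+o(\sqrt m),$$

$$\mathrm{CTP}^*\le\mathbb EA_K-\kappa y_-+o(\sqrt m).$$

**Lower bounds in (a) and (c).** On $\Omega_m$, the index $k=k(y_+)$ is in the window and $-y_+-1<M_k\le-y_+$. So $A_k=A_K-\kappa y_++O(m^{1/3})$. By (9),

$$q_k\le m^{-1/2}e^{-\delta\ell+o(\ell)}+O(1/m).$$

The rule $S_{k(y_+)}$ therefore has FDX $\eta=o(m^{-1/2})$ and CTP equal to $\mathbb EA_K-\kappa y_++o(\sqrt m)$.

Now let $\varphi$ attain $\mathcal Q_\alpha(L)$, and switch from this rule to $S_m$ with conditional probability $(1-\eta/\alpha)\varphi$. The new rule has $\mathrm{FDX}\le\alpha$ and

$$\mathrm{ETP}=\mathbb EA_K+\mathcal Q_\alpha(L)-(1-\alpha)\kappa y_++o(\sqrt m).$$

Substitute (11) in the upper and lower bounds, and let $\delta\downarrow0$. This proves both expansions. Letting $\delta=\delta_m\to0$ slowly enough gives the rules asserted in (c).

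**Part (b).** On $\Omega_m$, Lemma 4 gives $q_k=\Phi\{M_k/(\sigma\sqrt m)\}+o(1)$ in the window, and $q_k=1-o(1)$ beyond it. We have $q_{K_\alpha}\le\alpha<q_{K_\alpha+1}$, and the increments of $M_k$ are at most 1. Hence, for $k\in\{K_\alpha,K_\alpha+1\}$,

$$M_k=-z_\alpha\sigma\sqrt m+o(\sqrt m),\qquad q_k=\alpha+o(1).$$

Lemma 4(i) and (11) give the ETP. For these $k$, $\mathrm{TP}(S_k)/m\to\beta$ in probability, so the CTP is $(1-\alpha)m\beta+o(m)$. ∎
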